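# Influence Functions and Generalization of Fully Trained Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

For a linear generative model on isotropic Gaussian data, Bombari [1] showed that the excess Kullback-Leibler (KL) divergence and the Leave-One-Out (LOO) influence bound each other. We ask what remains of this result when the denoiser is unconstrained and trained to its exact optimum, so that the model is able to copy its $n$ training points. We answer for every data distribution, dimension and noise level.

The upper bound survives up to an additive term $\sqrt{(\log n)/\pi}+1$, whose leading order and constant are optimal, and it gives a confidence bound from a single data set. A purely multiplicative bound costs a factor of exact order $n^{(3-\sqrt5)/2}/\sqrt{\log n}$. The lower bound fails at equal sample sizes. It returns when the divergence at $n$ samples is compared with the truncated influence at $n^2$ samples, and the exponent $2$ is optimal. Finally, a model whose influence tends to zero can still copy a training point in half of its samples, and one half is the worst case.

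## Contents

1. Introduction
2. Influence Functions
3. Bounds on $D$
4. Link to the order parameters
5. Conclusion

Bibliography

Appendix A. Information and Filtering

---

# Chapter 1. Introduction

> *It is a capital mistake to theorize before one has data.*
> – Arthur Conan Doyle

Suppose that a generative model has been trained on a family album. To test whether it has memorized the album, we take out one photograph, train again, and check how much less plausible that photograph has become. This test looks only at the photographs we already own. What we want to know, however, concerns the new pictures that the model produces. This work studies how much the test says about them.

## 1.1 The Fully Trained Denoiser

Let $x_1,\dots,x_n$, with $n\ge2$, be i.i.d. samples from a probability measure $P$ on $\mathbb R^d$. Let $\varphi$ be the density of $\mathcal N(0,\sigma^2\mathbb I_d)$.

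Minimizing the denoising loss over all functions gives the score of the noised empirical measure. The exact reverse process, stopped at noise variance $\sigma^2$, then samples from the first of the two densities

$$\hat p(y)=\frac1n\sum_{i=1}^n\varphi(y-x_i),\qquad p_\sigma=P*\varphi .$$

The second is its infinite-data limit. The second-moment matrix of $\hat p$ is the ridge estimator $\hat\Sigma=\frac1n\sum_i x_ix_i^\top+\sigma^2\mathbb I_d$. The linear model $\mathcal N(0,\hat\Sigma)$ of [1, 2] is therefore the Gaussian approximation of $\hat p$.

Let $\hat p_{(-i)}$ be the model trained without $x_i$. The two objects compared in [1] keep their meaning:

$$\Delta_i=\log\frac{\hat p(x_i)}{\hat p_{(-i)}(x_i)},\qquad \overline\Delta=\frac1n\sum_i\Delta_i,\qquad I_n=\mathbb E\,\overline\Delta,\qquad D_n=\mathbb E\,d_{\rm KL}[\hat p\,\|\,p_\sigma].$$

We call $I_n$ the **influence** and $D_n$ the **excess KL divergence**. We divide them by $d$ only in Chapter 4.

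## 1.2 Generalization in the Literature

**Comparing trained models.** Kadkhodaie et al. [3] test generalization by comparing models trained on disjoint data. For linear models, Maillard and Goldt [2] relate this test to the excess KL divergence. Pai et al. [4] study the mutual information between a model and its sample, which equals $D_n$ in our setting. They estimate it from several trained models.

**Leaving one point out.** The quantity $\Delta_i$ is the memorization score of van den Burg and Williams [5]. For the linear model with $P=\mathcal N(0,\mathbb I_d)$ and $n\asymp d\to\infty$, Bombari [1] proves that the limits $\mathcal D$ and $\mathcal I$ of the divergence and the influence per dimension satisfy

$$C(\sigma^2)\,\mathcal I\le\mathcal D\le\mathcal I. \tag{1.1}$$

**Statistical physics.** The collapse of the fully trained model onto its training points is analysed in [6, 7]. Biroli and Mézard [8] compute the typical value of $\hat p$ at a fresh point under concentration assumptions on $P$. Merger and Goldt [9] use the same kernel picture to relate memorization to local coverage.

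**Information theory.** Bounds on $D_n$ in terms of the unknown law $P$ are classical under the name of channel resolvability [10, 11]; see [12] for Gaussian smoothing. Kolchinsky and Tracey [13] bound the entropy of a given mixture by pairwise distances between its components.

We know of no earlier comparison between $I_n$ and $D_n$ for this model. The difficulty is that the influence evaluates $\hat p$ at the training points, whereas the samples lie at distance about $\sigma\sqrt d$ from them. Our question is the following.

> *Does the sandwich (1.1) hold for a model that is able to copy its training set?*

## 1.3 Contribution

Write $\Delta_1^{(N)}$ for the influence of one point in a training set of size $N$. For every $P$, $d$, $\sigma$ and $n\ge2$, we prove

$$\boxed{\ \frac1{12}\,\mathbb E\min\big\{\Delta_1^{(n^2)},\log n\big\}-4\ \le\ D_n\ \le\ I_n+\sqrt{\frac{\log n}{\pi}}+1 .\ } \tag{1.2}$$

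Each departure from (1.1) is necessary. The term $\sqrt{(\log n)/\pi}$ is attained up to $O(\log\log n)$ (Section 3.2). The truncation cannot be dropped (Section 3.4), and $n^2$ cannot be replaced by a smaller power (Section 4.1).

We also find the order of the best multiplicative bound, and how small $I_n$ must be to force $D_n\to0$ (Section 3.3). Section 4.2 determines how much copying the influence can miss.

---

# Chapter 2. Influence Functions

> *No man is an island.*
> – John Donne

## 2.1 Definitions and Setup

Rescaling the data, we take $\sigma=1$ in all proofs. Throughout, $L=\log n$. The variables $X\sim P$, $Z\sim\mathcal N(0,\mathbb I_d)$ and $G\sim\mathcal N(0,1)$ are independent of the training set, and $X$ is independent of $Z$. Mutual information is written $\mathrm{MI}$.

For a probability measure $Q$ and $s\in(0,1]$, define

$$\ell_{Q,s}(x)=-\log\int e^{-s|x-u|^2/2}\,Q(du),\qquad \iota_Q(x,y)=\log\frac{\varphi(y-x)}{(Q*\varphi)(y)} .$$

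We write $\ell_Q=\ell_{Q,1}$, so that $\ell_Q(x)=\iota_Q(x,x)\ge0$. We also use the increasing convex function

$$F(u)=\log\Big(1+\frac{e^u-1}{n}\Big).$$

## 2.2 The Leave-One-Out Influence Function

Let $P_{(-i)}$ be the empirical measure of the points other than $x_i$. Since $\hat p=\frac{n-1}n\hat p_{(-i)}+\frac1n\varphi(\cdot-x_i)$,

$$\log\frac{\hat p(y)}{\hat p_{(-i)}(y)}=F\big(\iota_{P_{(-i)}}(x_i,y)\big). \tag{2.1}$$

Set $\hat\ell_i=\ell_{P_{(-i)}}(x_i)$ and $W_i=\sum_{j\ne i}e^{-|x_i-x_j|^2/2}=(n-1)e^{-\hat\ell_i}$. Taking $y=x_i$ gives

$$\Delta_i=F(\hat\ell_i)=\log\Big(1-\frac1n\Big)+\log\Big(1+\frac1{W_i}\Big). \tag{2.2}$$

Since $0\le F(u)\le u$ for $u\ge0$, Jensen's inequality also gives

$$0\le\Delta_i\le\hat\ell_i\le\frac1{n-1}\sum_{j\ne i}\frac{|x_i-x_j|^2}2 . \tag{2.3}$$

The next lemma controls the probability that $W_i$ is small.

**Lemma 2.2.1.** *If $\xi_2,\dots,\xi_N$ are i.i.d. in $[0,1]$ with mean $\mu>0$, then $\mathbb P(\sum_j\xi_j<1)\le 2/(N\mu)$.*

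*Proof.* Let $W=\sum_j\xi_j$. By convexity, $t^\xi\le1-\xi(1-t)$ for $t\in(0,1]$ and $\xi\in[0,1]$. Hence

$$\frac12\,\mathbb P(W<1)\le\mathbb E\frac1{1+W}=\int_0^1\mathbb E\,t^W\,dt\le\int_0^1\big(1-\mu(1-t)\big)^{N-1}dt\le\frac1{N\mu}.\qquad\square$$

## 2.3 From a Training Point to its Noisy Copies

The value of $\iota_Q(x,\cdot)$ at the clean point $x$ controls its upper tail at the noisy point $x+Z$, with no dependence on $d$.

**Lemma 2.3.1.** *For every $Q$ and $x$ there is a vector $v$ with $|v|^2\le2\ell_Q(x)$ such that*

$$\iota_Q(x,x+z)\le\ell_Q(x)+\langle v,z\rangle\qquad\text{for all }z\in\mathbb R^d .$$

*Proof.* Write $\ell=\ell_Q(x)$. Consider the probability measure $\nu(du)=e^{\ell-|x-u|^2/2}Q(du)$, and let $v=\int(x-u)\,\nu(du)$. Expanding the square and applying Jensen's inequality,

$$\iota_Q(x,x+z)=\ell-\log\int e^{-\langle z,x-u\rangle}\nu(du)\le\ell+\langle v,z\rangle .$$

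A second application gives $e^{|v|^2/2}\le\int e^{|x-u|^2/2}\,\nu(du)=e^\ell$. $\square$

Averaging over $Z$ recovers the upper bound of [13]. We need the bound on $|v|$ as well, because $\iota_Q$ appears inside the convex function $F$.

For convex $f$, the map $a\mapsto\mathbb Ef(aG)$ is nondecreasing on $[0,\infty)$. So (2.1) and the lemma give

$$\mathbb E_Z\log\frac{\hat p(x_i+Z)}{\hat p_{(-i)}(x_i+Z)}\le\Psi(\hat\ell_i),\qquad \Psi(\ell):=\mathbb E\,F\big(\ell+\sqrt{2\ell}\,G\big). \tag{2.4}$$

---

# Chapter 3. Bounds on $D$

> *Little strokes fell great oaks.*
> – Benjamin Franklin

## 3.1 Bounding the Divergence from One Data Set

**Theorem 3.1.1.** *Let $c_n=\sqrt{L/\pi}+1$. For every $P$, $d$ and $\sigma$,*

$$\mathbb E\exp\big(d_{\rm KL}[\hat p\,\|\,p_\sigma]-\overline\Delta-c_n\big)\le1 .$$

*Moreover $D_n\le I_n+c_n$, and for each $\delta\in(0,1)$, with probability at least $1-\delta$,*

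$$d_{\rm KL}[\hat p\,\|\,p_\sigma]\le\overline\Delta+c_n+\log(1/\delta).$$

For $n\le10^9$, the divergence is thus at most $\overline\Delta+8.2$ with probability $99\%$, whatever the dimension.

*Proof.* Fix the data. The log-densities below grow at most quadratically, so all integrals are finite. We split

$$d_{\rm KL}[\hat p\,\|\,p_\sigma]=\frac1n\sum_i\mathbb E_Z\log\frac{\hat p}{\hat p_{(-i)}}(x_i+Z)+\frac1n\sum_i\mathbb E_Z\log\frac{\hat p_{(-i)}}{p_\sigma}(x_i+Z).$$

Using (2.4) on the first sum and Jensen's inequality on the second,

$$d_{\rm KL}[\hat p\,\|\,p_\sigma]\le\frac1n\sum_i\Psi(\hat\ell_i)+\log E,\qquad E=\frac1n\sum_i\mathbb E_Z\frac{\hat p_{(-i)}}{p_\sigma}(x_i+Z). \tag{3.1}$$

The point $x_i+Z$ has density $p_\sigma$ and is independent of $\hat p_{(-i)}$, so $\mathbb EE=1$. This is the held-out likelihood ratio device of [14]. Since $\log E\le E-1$, we obtain

$$D_n\le\mathbb E\,\Psi(\hat\ell_1),\qquad\text{while}\qquad I_n=\mathbb E\,F(\hat\ell_1). \tag{3.2}$$

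All three claims follow from (3.1), (3.2) and Markov's inequality, once we show that

$$\Psi(\ell)\le F(\ell)+c_n\qquad(\ell\ge0). \tag{3.3}$$

Put $a=\sqrt{2\ell}$, $a_0=\sqrt{2\log(n-1)}$ and $t=(a^2-a_0^2)/2$. Then $F(\ell+u)=\log\frac{n-1}n+\log(1+e^{t+u})$. Since $r_+\le\log(1+e^r)\le r_++\log2$,

$$\Psi(\ell)-F(\ell)\le\log2+\mathbb E(t+aG)_+-t_+=\log2+\mathbb E(aG-|t|)_+ .$$

If $a\le a_0$, the last expectation is at most $a_0\,\mathbb EG_+\le\sqrt{L/\pi}$. If $a>a_0$, then $t\ge(a-a_0)^2/2$, and

$$aG-t\le a_0G+(a-a_0)G-\tfrac12(a-a_0)^2\le a_0G_++\tfrac12G_+^2 .$$

The expectation is then at most $\sqrt{L/\pi}+\frac14$. As $\log2+\frac14<1$, this proves (3.3). $\square$

## 3.2 The Additive Term is Optimal

We start from an elementary form of the converse bound in channel resolvability [10]. Let $\eta(r)=r\log r-r+1\ge0$.

**Lemma 3.2.1.** $D_n\ge\mathbb E\big(\iota_P(X,X+Z)-L-1\big)_+$.

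*Proof.* Since $\eta(r)\ge r(\log r-1)_+$,

$$d_{\rm KL}[\hat p\,\|\,p_\sigma]=\int p_\sigma\,\eta\Big(\frac{\hat p}{p_\sigma}\Big)\ge\frac1n\sum_i\mathbb E_Z\Big(\log\frac{\hat p}{p_\sigma}(x_i+Z)-1\Big)_+ .$$

Now use $\hat p(x_i+Z)\ge\varphi(Z)/n$. $\square$

**Theorem 3.2.2.** *There are distributions in dimension $\lceil4L^2\rceil$ for which, as $n\to\infty$,*

$$I_n\to0\qquad\text{and}\qquad D_n\ge\sqrt{L/\pi}-O(\log L).$$

*Proof.* For $0\le b\le L/2$, set $a^2=2(L-b)$ and $d=\lceil4L^2\rceil$. Consider a cube with a small atom at its centre:

$$P=\frac1L\,\delta_0+\Big(1-\frac1L\Big)\mathrm{Unif}\{\pm a/\sqrt d\}^d . \tag{3.4}$$

*The influence.* Let $N_0$ count the points among $x_2,\dots,x_n$ that lie at the centre. Then $W_1\ge N_0e^{-a^2/2}=N_0e^b/n$. By Chernoff's bound, $N_0\ge(n-1)/(2L)$ outside an event of probability $e^{-(n-1)/(8L)}$. By (2.2) and (2.3), $\Delta_1\le\min\{1/W_1,4L\}$. For large $n$, uniformly in $b$, it follows that

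$$I_n\le3Le^{-b}. \tag{3.5}$$

*The divergence.* Fix a vertex $x$. Then $\iota_P(x,x+Z)=V-\log T$, where

$$V=\log\frac{\varphi(Z)}{\varphi(x+Z)}=L-b+\langle x,Z\rangle,\qquad T=\frac{p_\sigma(x+Z)}{\varphi(x+Z)} .$$

A Gaussian integration gives

$$\mathbb E\,T=\int e^{\langle x,u\rangle}P(du)\le\cosh(a^2/d)^d\le e^{a^4/(2d)}\le e^{1/2}. \tag{3.6}$$

Thus $\mathbb E(\log T)_+\le\mathbb ET/e<1$, and Lemma 3.2.1 yields

$$D_n\ge\Big(1-\frac1L\Big)\Big(\mathbb E(aG-b-1)_+-1\Big). \tag{3.7}$$

Choose $b=2\log L$ in (3.5) and (3.7), and use $\mathbb E(aG)_+=\sqrt{(L-b)/\pi}$. $\square$

## 3.3 The Limit of Small Influence

An additive bound cannot show that $D_n$ tends to zero. The next theorem describes what a very small influence guarantees.

**Theorem 3.3.1.**

*(a) For $n\ge3$, up to universal constant factors,*

$$\sup\frac{D_n}{I_n}\asymp\frac{n^{(3-\sqrt5)/2}}{\sqrt{\log n}} .$$

*The supremum is over all $d,\sigma,P$ with $0<I_n<\infty$. Two-point distributions on the line already attain this order.*

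*(b) Let $b_n=\sqrt{2\log n\,\log\log n}$ and fix $\theta>0$. If $\theta>1$, every sequence of distributions with $I_n\le e^{-\theta b_n}$ has $D_n\to0$. If $\theta<1$, some such sequence has $D_n\to\infty$.*

*Proof of (a), upper bound.* By (3.2), it suffices to compare $\Psi$ with $F$. For $0\le\ell\le L$ we have $F(\ell)\ge(e^\ell-1)/(2n)$. There are three ranges.

1. If $\ell\le L/3$, then $\Psi(\ell)\le(e^{2\ell}-1)/n\le4n^{1/3}F(\ell)$.

2. If $\ell\ge L$, then $F(\ell)\ge\log\frac32$, and (3.3) gives $\Psi(\ell)\le(1+3c_n)F(\ell)$.

3. Let $L/3\le\ell\le L$. Take $\lambda=(\sqrt5-1)/2$, so that $\lambda+\lambda^2=1$. The function $g(t)=e^{-\lambda t}\log(1+e^t)$ is integrable, and $F(u)\le n^{-\lambda}e^{\lambda u}g(u-L)$. The density of $\mathcal N(\ell,2\ell)$, multiplied by $e^{\lambda u}$, equals $e^{(\lambda+\lambda^2)\ell}=e^\ell$ times a Gaussian density of variance $2\ell$. Therefore

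$$\Psi(\ell)\le\frac{n^{-\lambda}e^\ell\,\|g\|_1}{\sqrt{4\pi\ell}}\le C\,\frac{n^{1-\lambda}}{\sqrt L}\,F(\ell).$$

The third range dominates, since $1-\lambda=(3-\sqrt5)/2>1/3$.

*Proof of (a), lower bound.* Take $P=(1-\varepsilon)\delta_0+\varepsilon\delta_a$ on $\mathbb R$, with $a^2/2=L/\sqrt5$, and let $\varepsilon\to0$ at fixed $n$.

A data set with no point at $a$ has $\overline\Delta=0$. Two or more points at $a$ occur with probability $O(\varepsilon^2)$, and $\overline\Delta\le a^2/2$ always. Exactly one occurs with probability $(1+o(1))n\varepsilon$, and then

$$\sum_i\Delta_i\le\frac{e^{a^2/2}-1}n+\frac{n-1}{n(n-2)}\le2n^{1/\sqrt5-1}.$$

Hence $\limsup I_n/\varepsilon\le2n^{1/\sqrt5-1}$.

For the divergence, we keep only the data sets with exactly one point at $a$. Since $p_\sigma\to\varphi$, Fatou's lemma gives

$$\liminf\frac{D_n}\varepsilon\ge n\,\mathbb E\,\eta\Big(1+\frac{e^{aG-a^2/2}-1}n\Big)\ge n\,\eta\big(\tfrac32\big)\,\mathbb P\Big(G\ge\frac a2+\frac La\Big).$$

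We have $\frac12(\frac a2+\frac La)^2=(\frac12+\frac3{2\sqrt5})L$. The right side is therefore at least $c\,n^{1/2-3/(2\sqrt5)}/\sqrt L$. Dividing the two estimates gives the exponent $\frac32-\frac5{2\sqrt5}=\frac{3-\sqrt5}2$.

*Proof of (b).* Let $b=\theta'b_n$, with $\theta'$ strictly between $1$ and $\theta$, and take $n$ large.

Suppose $\theta>1$. For $\ell\le L-b$, we use $\log(1+r)\le r^\tau/\tau$ with $\tau=b/(2L)\le1$:

$$\Psi(\ell)\le\mathbb E\log\big(1+e^{\sqrt{2L}\,G-b}\big)\le\frac{2L}b\,e^{-b^2/(4L)}=\frac{2L}b\,L^{-\theta'^2/2}\to0 .$$

For $\ell\ge L-b$ we have $F(\ell)\ge e^{-b}/4$, so (3.3) gives $\Psi(\ell)\le(1+4c_ne^b)F(\ell)$. By (3.2),

$$D_n\le o(1)+(1+4c_ne^b)I_n\to0 .$$

Suppose $\theta<1$, and take the distribution (3.4). By (3.5), $I_n\le e^{-\theta b_n}$. Since $(b+1)/a\sim\theta'\sqrt{\log L}$, the bound (3.7) gives $D_n\ge L^{(1-\theta'^2)/2+o(1)}\to\infty$. $\square$

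## 3.4 Sandwiching the Divergence

### 3.4.1 Why truncate?

Let $P$ be uniform on $\{\pm a\}$. Then $\hat p\le2p_\sigma$, so $D_n\le\log2$. With probability $2^{1-N}$, however, $x_1$ is alone at its location, and so $I_N\to\infty$ as $a\to\infty$, for every fixed $N$. A lower bound valid for all $P$ must therefore cap the influence of a single point.

### 3.4.2 The two-replica inequality

We now need to bound the clean quantity $\ell_Q$ by the noisy quantity $\iota_Q$.

**Lemma 3.4.1.** *Let $X\sim Q$ have bounded support, and let $J=\mathrm{MI}(X;X+Z)$. For every $s\in(0,1]$,*

$$\mathbb E\,\ell_{Q,s}(X)\le(1+s)\,J .$$

At $s=1$, the Bhattacharyya bound of [13] gives $4J$. Coupling $X$ with a posterior sample and using data processing and the I-MMSE formula, as in [15], gives $3J$. The optimal exponent in (1.2) needs $2J$. We obtain it by also counting the information that the two replicas carry jointly. The test function below was suggested by the stochastic control argument of Chen [16].

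*Proof.* Let $Y_t=tX+B_t$ for $t\in[0,1]$, where $B$ is a Brownian motion independent of $X$. Write $\mathbf Y$ for the whole path, and set

$$m_t=\mathbb E[X\mid Y_u,\,u\le t],\qquad M_t=\mathbb E|X-m_t|^2,\qquad \widetilde B_t=Y_t-\int_0^tm_u\,du .$$

By Appendix A.2, $\widetilde B$ is a Brownian motion in the filtration of $\mathbf Y$, and $\mathrm{MI}(X;\mathbf Y)=J$. Given $\mathbf Y$, draw $X'$ from the conditional law of $X$, independently of $X$.

For $v\in\mathbb R^d$ define

$$H(v,\mathbf Y)=\langle v,\widetilde B_1\rangle-2\int_0^1\langle m_t,d\widetilde B_t\rangle-\frac12\int_0^1|v-2m_t|^2\,dt .$$

For fixed $v$, $e^H$ is the stochastic exponential of the bounded process $v-2m_t$, so $\mathbb Ee^{H(v,\mathbf Y)}=1$. The variational inequality (A.1) then gives

$$\mathrm{MI}\big((X,X');\mathbf Y\big)\ge\mathbb E\,H(X+X',\mathbf Y).$$

We evaluate the three terms of $H$. First,

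$$\mathbb E\langle X',\widetilde B_1\rangle=\mathbb E\langle X,\widetilde B_1\rangle=\int_0^1\big(\mathbb E|X|^2-\mathbb E|m_t|^2\big)dt=\int_0^1M_t\,dt .$$

Second, the stochastic integral has mean zero. Third, the decomposition

$$X+X'-2m_t=(X-m_1)+(X'-m_1)+2(m_1-m_t)$$

is orthogonal in $L^2$, so its second moment is $2M_1+4(M_t-M_1)$. The time integrals cancel, and we find

$$\mathrm{MI}\big((X,X');\mathbf Y\big)\ge M_1 .$$

By conditional independence, the KL divergence of the law of $(X,X',\mathbf Y)$ from the product of its three marginals is $2J$. By the chain rule, it also equals $\mathrm{MI}(X;X')+\mathrm{MI}((X,X');\mathbf Y)$. This gives the first of the two inequalities

$$\mathrm{MI}(X;X')+M_1\le2J,\qquad \mathrm{MI}(X;X')\le J. \tag{3.8}$$

The second is data processing.

Finally, apply (A.1) to the law of $X'$ given $X=x$, with reference measure $Q$ and test function $-s|x-\cdot|^2/2$. Averaging over $x$,

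$$\mathbb E\,\ell_{Q,s}(X)\le\mathrm{MI}(X;X')+\frac s2\,\mathbb E|X-X'|^2=\mathrm{MI}(X;X')+sM_1 .$$

Adding the inequalities (3.8) with weights $s$ and $1-s$ finishes the proof. $\square$

The lemma can be localized. Let $P$ be arbitrary, let $A$ be a bounded Borel set with $\beta=P(A)>0$, and put $Q=P(\cdot\mid A)$. Since $P\ge\beta Q$, we have $\ell_{P,s}\le\ell_{Q,s}+\log(1/\beta)$. Also,

$$\mathbb E\big[\iota_P(X,X+Z)\mid X\in A\big]=J+d_{\rm KL}[Q*\varphi\,\|\,p_\sigma]\ge J,$$

where $J$ is the mutual information for $Q$. Hence

$$\mathbb E\big[\ell_{P,s}(X);X\in A\big]\le(1+s)\,\mathbb E\big[\iota_P(X,X+Z);X\in A\big]+\beta\log\frac1\beta . \tag{3.9}$$

### 3.4.3 Squaring the sample size

**Theorem 3.4.2.** *For every $P$, $d$, $\sigma$, every $n\ge2$ and every $N\ge n^2$,*

$$\mathbb E\min\big\{\Delta_1^{(N)},\log n\big\}\le12\,(D_n+4).$$

*Proof.* For integers $0\le k\le L$, let $s_k=2L/(2L+k)$. Note that $(1-s_k)L\ge k/3$. Define

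$$U(x)=\max_{0\le k\le L}\Big(\ell_{P,s_k}(x)-(1+s_k)L-\frac k6\Big)_+ .$$

*Step 1: the divergence controls $U$.* Fix a ball. Let $A_k$ be the set of its points at which $U>0$ and $k$ is the smallest maximizer, and let $\beta_k=P(A_k)$. By (3.9),

$$\mathbb E[U(X);X\in A_k]\le2\,\mathbb E\big[(\iota_P(X,X+Z)-L)_+;X\in A_k\big]+\beta_k\log\frac{e^{-k/6}}{\beta_k}.$$

The last term is at most $e^{-1-k/6}$, and $\sum_{k\ge0}e^{-1-k/6}<3$. Sum over $k$, let the ball grow, and use Lemma 3.2.1. This gives

$$\mathbb E\,U(X)\le2(D_n+1)+3. \tag{3.10}$$

*Step 2: $U$ controls the influence.* Condition on $x_1=x$, and put $\xi_j=e^{-|x-x_j|^2/2}$ for $2\le j\le n^2$. The definition of $U$ gives $\ell_{P,s_k}(x)-2L\le U(x)-k/6$. By Lemma 2.2.1,

$$\mathbb P\Big(\sum_j\xi_j^{s_k}<1\Big)\le2e^{U(x)-k/6}.$$

Outside this event, Hölder's inequality gives

$$1\le\sum_j\xi_j^{s_k}\le n^{2(1-s_k)}\Big(\sum_j\xi_j\Big)^{s_k}.$$

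Thus $W_1\ge\sum_j\xi_j\ge e^{-k}$, and (2.2) gives $\Delta_1^{(N)}\le k+\log2$. Summing these tail bounds and comparing the sum with an integral,

$$\mathbb E\big[\min\{\Delta_1^{(N)},L\}\mid x_1=x\big]\le\log2+\sum_{k\ge0}\min\big\{1,2e^{U(x)-k/6}\big\}\le6U(x)+7+7\log2 .$$

By (3.10), the expectation is at most $12D_n+42$. $\square$

Theorems 3.1.1 and 3.4.2 together prove (1.2).

---

# Chapter 4. Link to the order parameters

> *More is different.*
> – Philip W. Anderson

## 4.1 The Thermodynamic Limit

For this model the natural scaling is $n=\lfloor e^{\alpha d}\rfloor$ with $\alpha>0$ fixed [6, 8]. Given any sequence of distributions $P_d$ on $\mathbb R^d$, put

$$\mathcal D(\alpha)=\limsup_{d\to\infty}\frac{D_n}d,\qquad\mathcal I(\alpha)=\limsup_{d\to\infty}\frac{I_n}d .$$

**Corollary 4.1.1.** *We always have $\mathcal D(\alpha)\le\mathcal I(\alpha)$. If the support of $P_d$ has diameter at most $R\sqrt d$, as for images with bounded pixels, then*

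$$\frac1{12}\min\Big\{1,\frac{2\alpha\sigma^2}{R^2}\Big\}\ \mathcal I(2\alpha)\ \le\ \mathcal D(\alpha)\ \le\ \mathcal I(\alpha).$$

*Proof.* The upper bound follows from $c_n=O(\sqrt d)$. For the lower bound, use Theorem 3.4.2 with $N=\lfloor e^{2\alpha d}\rfloor\ge n^2$. By (2.3), $\Delta_1^{(N)}\le K:=R^2d/(2\sigma^2)$, so

$$\min\{\Delta_1^{(N)},L\}\ge\min\{1,L/K\}\,\Delta_1^{(N)}. \qquad\square \tag{4.1}$$

This is the sandwich (1.1), with $\alpha$ doubled on the left. Product distributions show that the doubling is needed.

**Proposition 4.1.2.** *Let $P_d=\rho^{\otimes d}$, where $\rho$ has finite variance. With $X\sim\rho$ and $Z$ one-dimensional, define*

$$\alpha_D=\mathrm{MI}(X;X+\sigma Z),\qquad\alpha_I=\mathbb E\log\frac{\varphi(0)}{(\rho*\varphi)(X)} .$$

*Then $\mathcal D(\alpha)=(\alpha_D-\alpha)_+$. Also $\mathcal I(\alpha)\ge\alpha_I-\alpha$, and $\mathcal I(\alpha)=0$ for $\alpha>\alpha_I$. The thresholds satisfy*

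$$\alpha_D\le\alpha_I\le2\alpha_D .$$

The value $\alpha_D$ is the known resolvability and collapse threshold [6, 7, 10], and $\alpha_I$ can be anticipated from [8]. We include the short derivations for completeness.

*Proof.* Both $\iota_{P_d}$ and $\ell_{P_d}$ are sums of $d$ integrable i.i.d. terms. Divided by $d$, they converge in $L^1$ to $\alpha_D$ and $\alpha_I$.

Jensen's inequality over $x_2,\dots,x_n$ gives the classical bound

$$D_n\le\mathbb EF(\iota_{P_d})\le\mathbb E(\iota_{P_d}-L)_++\log2 .$$

Together with Lemma 3.2.1, it determines $\mathcal D$. Jensen's inequality also gives $I_n\ge\mathbb E\hat\ell_1-L\ge d\alpha_I-L$.

If $\alpha>\alpha_I$, Lemma 2.2.1 gives $\mathbb P(W_1<1)\le\mathbb E\min\{1,2e^{\ell_{P_d}(x_1)}/n\}\to0$. By (2.2), (2.3) and exchangeability,

$$I_n\le\log2+\tfrac12\,\mathbb E\big[|x_1-x_2|^2;\,W_1<1\big].$$

This is $o(d)$, because $|x_1-x_2|^2/d$ is uniformly integrable.

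Finally, $\alpha_D\le\alpha_I$ follows by averaging Lemma 2.3.1. The bound $\alpha_I\le2\alpha_D$ follows from (3.9) with $s=1$ and $A$ increasing to $\mathbb R$. $\square$

**Gaussian data.** For the data of [1], that is $\rho=\mathcal N(0,1)$,

$$\alpha_D=\frac12\log\Big(1+\frac1{\sigma^2}\Big),\qquad\alpha_I=\alpha_D+\frac1{2(1+\sigma^2)} .$$

Between the two thresholds we have $\mathcal D=0<\mathcal I$. The lower bound in (1.1) therefore fails for the fully trained model at every noise level. The ratio $\alpha_I/\alpha_D$ tends to $1$ as $\sigma\to0$, and to $2$ as $\sigma\to\infty$.

**Optimality of the exponent.** For $\rho$ uniform on $\{\pm1\}$, we have $\alpha_I=\sigma^{-2}-\log\cosh\sigma^{-2}$ and $\alpha_D\le1/(2\sigma^2)$. Given $0<\kappa<2$, choose $\sigma$ large and then $\alpha$ with $\alpha_D<\alpha<\alpha_I/\kappa$. Then $\mathcal D(\alpha)=0<\mathcal I(\kappa\alpha)$. By (4.1), Theorem 3.4.2 is false with $n^\kappa$ in place of $n^2$, whatever the constants.

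## 4.2 Connecting the Influence to the Cloning Overlap

Continue the stochastic reverse process from a sample $y$ down to zero noise. It ends at $x_j$ with probability

$$w_j(y)=\frac{\varphi(y-x_j)}{n\,\hat p(y)} .$$

The denoiser at $y$ returns $\sum_jw_j(y)x_j$. Biroli et al. [6] detect collapse through the probability that two clones of $y$ end at the same training point:

$$\phi_C=\int\hat p(y)\sum_jw_j(y)^2\,dy .$$

We call $\phi_C$ the cloning overlap. A sample is a copy when one weight is close to $1$.

**Theorem 4.2.1.** *For every data set, $\phi_C\le\frac12+\frac12\overline\Delta$. Conversely, for the distributions of Theorem 3.2.2 we have $I_n\to0$ and $\mathbb E\phi_C\to\frac12$. In that example, with probability $\frac12-o(1)$, a sample has one weight equal to $1-o(1)$.*

*Proof.* We have $\phi_C=\frac1n\sum_i\mathbb E_Zw_i(x_i+Z)$. Let $S(t)=1/(1+e^{-t})$ and $t_i=\hat\ell_i-\log(n-1)$. By Lemma 2.3.1, $w_i(x_i+Z)\le S(t_i+\langle v_i,Z\rangle)$ for some vector $v_i$. Moreover,

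$$S(t+u)+S(t-u)=1+\frac{\sinh t}{\cosh t+\cosh u}\le\max\{1,2S(t)\}.$$

By symmetry of $Z$, we get $\mathbb E_Zw_i(x_i+Z)\le\max\{\frac12,S(t_i)\}$. By (2.2),

$$S(t_i)=1-\frac{n-1}n\,e^{-\Delta_i}\le\frac12+\frac12\Delta_i .$$

This proves the first claim.

Now take (3.4) with $b=2\log L$, and let $x_1$ be a vertex. Then

$$\frac1{w_1(x_1+Z)}-1\le e^{\,b-\langle x_1,Z\rangle}\,\hat T,\qquad\hat T=\frac{\hat p_{(-1)}(x_1+Z)}{\varphi(x_1+Z)} .$$

By (3.6), $\mathbb E\hat T\le e^{1/2}$, so $\hat T\le L$ with probability $1-o(1)$. Since $b/a\to0$, the event $\langle x_1,Z\rangle\ge2b$ has probability $\frac12-o(1)$. When both events occur, $1/w_1-1\le1/L$. Hence $\liminf\mathbb E\phi_C\ge\frac12$, and the first claim gives the matching upper bound. $\square$

In this example the training points at the centre explain each clean vertex well, so removing the vertex changes little. Half of the noisy copies of that vertex move away from the centre, and there only the vertex itself explains them.

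---

# Chapter 5. Conclusion

> *What's past is prologue.*
> – William Shakespeare

The comparison between influence and divergence found in [1] extends to the fully trained diffusion model, for arbitrary data. The upper bound acquires an additive term $\sqrt{(\log n)/\pi}$, and the lower bound requires the square of the sample size.

**On the choice of framework.** Our results concern the exact minimizer of the training loss, regularized by stopping at a positive noise level. They do not cover a network that stays far from this minimizer. They also make no claim about the same-seed overlap $q$ of [2, 3].

**On the influence as a proxy.** Per dimension, and with $n=e^{\alpha d}$, a vanishing influence always certifies a vanishing excess divergence. The certificate can be conservative, asking for up to the square of the number of samples that is needed. As a test for copying, a vanishing influence is not enough, since it can miss copies in half of the output.

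**Future directions.** We have not optimized the constants $12$ and $4$ in (1.2). It also remains open how the exponent of the sample size in the lower bound moves from $1$ for the linear denoiser to $2$ for the unconstrained one. The random features model proposed in [1] is a natural place to study this.

---

---

# Appendix A. Information and Filtering

## A.1 The Donsker–Varadhan Inequality

For probability measures $\mu,\nu$ and a $\mu$-integrable function $f$, one has [17]

$$d_{\rm KL}[\mu\,\|\,\nu]\ge\int f\,d\mu-\log\int e^f\,d\nu . \tag{A.1}$$

When $\mu$ is a joint law and $\nu$ is the product of its two marginals, the left side is the mutual information.

## A.2 The Innovation Process

Let $X$ be a bounded random vector and $B$ an independent standard Brownian motion. Let $Y_t=tX+B_t$, with filtration $(\mathcal F_t)$. The innovations theorem [18] states that

$$Y_t-\int_0^t\mathbb E[X\mid\mathcal F_u]\,du$$

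is a standard $(\mathcal F_t)$-Brownian motion.

By the Cameron–Martin formula, the law of $(Y_t)_{t\le1}$ given $X=x$ has density $e^{\langle x,Y_1\rangle-|x|^2/2}$ with respect to Wiener measure. Thus $Y_1$ is sufficient for $X$, and the whole path has the same mutual information with $X$ as $Y_1=X+B_1$.
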